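\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{One Counter Reads a Continued Fraction:\\ Model Checking Markov Chains beyond $\omega$-Regular Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The sequence of distributions $(\mu,M\mu,M^2\mu,\dots)$ of a Markov chain of dynamical dimension at most three can be checked against any $\omega$-regular property. Such properties cannot keep a tally, for example of wet days against dry days. We show that allowing one tally already brings in an open problem of Diophantine approximation for a three-state chain. Suppose the orbit involves an eigenvalue of argument $2\pi\theta$ with $\theta$ irrational. We construct two fixed targets for which every $\omega$-regular question about the continued fraction of $\theta$ becomes a specification with a single input-driven counter. The bound is exact for targets made of sectors with angles in $2\pi(\Q+\Q\theta)$: for these, every visibly pushdown specification translates back into such a question. In contrast, visibly pushdown model checking is decidable if the dynamical dimension is at most one, or if each target has intrinsic dimension at most one or linear dimension at most two.
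\end{abstract}

\section{Introduction}
A Markov chain that models the weather produces one forecast per day, namely a distribution over its states. A finite automaton reading these forecasts can check that every week contains a wet day. Now suppose a reservoir gains a unit of water on each wet day and must supply a unit on each dry day. To know when it runs short, the automaton needs a counter. This paper asks how much harder verification becomes as a result.

Formally, a Markov chain $(\mu,M)$ consists of a rational distribution $\mu$ and a rational column-stochastic matrix $M$. Given a finite collection $\mathcal T$ of semialgebraic targets, its \emph{characteristic word} $\alpha$ has letters $\alpha(n)=\{T\in\mathcal T: M^n\mu\in T\}$. Model checking asks whether $\alpha$ belongs to a given language. The \emph{dynamical dimension} of $M$ counts, with multiplicity, the eigenvalues satisfying $0<|\lambda|<1$. The \emph{intrinsic dimension} of a target is its dimension as a semialgebraic set, and its \emph{linear dimension} is that of its span.

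Aghamov et al.~\cite{source} proved that model checking against $\omega$-regular languages is decidable in two cases: when the dynamical dimension is at most $3$, and when each target has intrinsic dimension at most $1$ or linear dimension at most $4$. Their evidence against extending these bounds comes from general linear dynamical systems and from the Skolem problem, for which a decision procedure has since been announced~\cite{jianhe}. A different obstacle is due to Ouaknine and Worrell~\cite{ow}. Deciding ultimate positivity of recurrences of order six would allow one to compute the Lagrange constants of a family of transcendental angles, and the same holds for model checking four-dimensional linear systems~\cite{kkow}. These obstacles all lie outside the decidable class of~\cite{source}, as they must. We show that an obstacle appears well inside that class as soon as the specification may count, and we identify it exactly.

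\subsection*{Our contributions}
\begin{definition}
Let $U$ be the span of $\mu,M\mu,M^2\mu,\dots$. An eigenvalue $\lambda\neq0$ of $M|_U$ is \emph{rotating}, with \emph{angle} $\theta$, if $\arg\lambda=2\pi\theta$ for an irrational $\theta\in(0,\frac12)$. Let $\zeta\colon U\to\mathbb C$ be the linear map with $\zeta(M^n\mu)=\lambda^n$. A \emph{sector target} for $\lambda$ is a set
\[
\{x\in U:\ \zeta(x)\neq0,\ \tfrac1{2\pi}\arg\zeta(x)\in E+\Z\},
\]
where $E$ is a finite union of intervals with endpoints in $\Q+\Q\theta$.
\end{definition}
The map $\zeta$ is a left eigenvector of $M|_U$. Such a vector cannot vanish at $\mu$, so it can be normalised as stated. Sector targets are semialgebraic, since $e^{2\pi i\beta}$ is algebraic for $\beta\in\Q+\Q\theta$. We specify them by the rational coefficients of the endpoints.

\begin{definition}
Given a target $T$, put $\ell_0=0$. Let $\ell_{n+1}=\ell_n+1$ if $M^n\mu\in T$, and $\ell_{n+1}=\max(\ell_n-1,0)$ otherwise. Step $n$ is a \emph{shortfall} if $M^n\mu\notin T$ and $\ell_n=0$. A \emph{reservoir property} is an $\omega$-regular property of the characteristic word with the shortfalls of one target marked.
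\end{definition}
The specification has no control over the counter and sees only the shortfalls. Reservoir properties form a small fragment of the visibly pushdown properties of Alur and Madhusudan~\cite{am}.

\begin{definition}
For irrational $\theta=[0;a_1,a_2,\dots]$, let $\kappa(\theta)=0^{a_1-1}1\,0^{a_2-1}1\cdots$. The problem $\CF(\theta)$ asks whether a given $\omega$-regular language contains $\kappa(\theta)$.
\end{definition}
Thus $\CF(\theta)$ is the monadic second-order theory of the continued fraction of $\theta$, written in unary.

\begin{theorem}[Main hardness result]\label{hard}
Fix a Markov chain with a rotating eigenvalue $\lambda$ of angle $\theta$. There are two sector targets for $\lambda$ such that $\CF(\theta)$ many-one reduces to model checking this chain, with these targets, against reservoir properties.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{upper}
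Fix a Markov chain with a rotating eigenvalue $\lambda$ of angle $\theta$. Model checking this chain, given sector targets for $\lambda$ and a visibly pushdown automaton, many-one reduces to $\CF(\theta)$.
\end{theorem}

The three problems are therefore equivalent. For example, take the ergodic chain
\[
M=\begin{bmatrix}3/4&0&1/2\\ 1/4&1/2&0\\ 0&1/2&1/2\end{bmatrix},\qquad \mu=(1,0,0).
\]
It has dynamical dimension $2$, and its sector targets cut the triangle of distributions into wedges around the stationary distribution. Here $\lambda=(3+i\sqrt7)/8$ and $\theta=\arccos(3/4)/2\pi$. This angle is irrational because $2\cos 2\pi\theta=3/2$ is not an algebraic integer. To our knowledge, it is not even known whether its partial quotients are bounded.

Write $\|x\|$ for the distance from $x$ to $\Z$.

\begin{corollary}\label{cor}
Consider a chain as in Theorem~\ref{hard}.
\begin{itemize}
\item[(a)] If its reservoir properties over sector targets are decidable, then one can decide whether a given block of partial quotients occurs infinitely often in $\theta$, and the Lagrange constant $\liminf_n n\|n\theta\|$ is computable.
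\item[(b)] If every finite block of positive integers occurs in the continued fraction of $\theta$, then its visibly pushdown properties over sector targets are decidable.
\end{itemize}
\end{corollary}
The hypothesis of (b) holds for almost every real number. So Theorem~\ref{hard} cannot be strengthened to undecidability without proving that $\theta$ is exceptional. The dimensions in the example cannot be lowered either.

\begin{theorem}[Decidability result]\label{low}
Model checking Markov chains with semialgebraic targets against visibly pushdown automata is decidable for instances in which either
\begin{itemize}
\item[(a)] there is no rotating eigenvalue, as is the case in dynamical dimension at most $1$, or
\item[(b)] each target has intrinsic dimension at most $1$ or linear dimension at most $2$.
\end{itemize}
\end{theorem}

The closest earlier result is due to Berth\'e, Karimov and Vahanwala~\cite{sadic}. They translate $\omega$-regular properties of Sturmian words into $\omega$-regular properties of their directive sequences, and show that a finite automaton is sensitive to only finitely many partial quotients. Theorem~\ref{upper} follows their plan of tracking finite summaries along the continued fraction, but has to cope with a stack. Theorem~\ref{hard} shows that, with one counter, the translation can be reversed.

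Our counter follows a \emph{deterministic random walk}, that is, a sum of a step function along a rotation. For the half-circle walk, one-sidedness is related to the parity of partial quotients~\cite{ors,br}, and records and zeros have been studied with automata for quadratic angles~\cite{bf,zeros}. We need a different walk, and estimates that hold uniformly in the angle, since we have no control over the expansion of $\theta$.

Sec.~\ref{background} collects the background. The upper bounds are proved in Sec.~\ref{decidability} and the hardness result in Sec.~\ref{hardness}. Sec.~\ref{discussion} discusses their scope.

\section{Mathematical background}\label{background}
Positions in a word $\gamma$ start at $0$, and $\gamma[i,j)=\gamma(i)\cdots\gamma(j-1)$. We write $\{x\}=x-\fl x$.

\subsection{Visibly pushdown automata}
A \emph{visibly pushdown automaton} (VPA) $\mathcal A$ is a nondeterministic B\"uchi automaton with a stack, together with an assignment of a \emph{height} in $\{1,-1,0\}$ to each letter. On a letter of height $1$, a \emph{call}, it pushes one symbol. On a letter of height $-1$, a \emph{return}, it pops and reads one symbol, or observes that the stack is empty. It does not otherwise use the stack. The height of a word is the sum of the heights of its letters.

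A word is \emph{well matched} if it has height $0$ and no prefix of negative height. Every finite word factors uniquely as
\[
w_0\,r_1w_1\cdots r_iw_i\,c_1w_{i+1}\cdots c_jw_{i+j},
\]
with well-matched words $w_0,\dots,w_{i+j}$, \emph{unmatched} returns $r_1,\dots,r_i$ and \emph{unmatched} calls $c_1,\dots,c_j$. Its \emph{defect} is $i+j$. The \emph{summary} of a well-matched word lists the pairs of states that it connects, and those that it connects by a run entering an accepting state. Write $u\equiv v$ if $u$ and $v$ have the same unmatched letters and their corresponding well-matched factors have the same summaries.

The summary of $cwr$ is determined by $c$, $r$ and the summary of $w$, and summaries compose under concatenation. Hence $\equiv$ is a congruence, and equivalent words act identically on configurations, including visits to accepting states. There are finitely many classes of any given defect. Each is effectively context-free, because a pushdown automaton can compute summaries.

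\subsection{Semilinear families and transducers}
A family of words $(Z_a)_{a\ge1}$ is \emph{semilinear} if $Z_a=w_1^{e_1}\cdots w_l^{e_l}$ for fixed words $w_i$ and a Presburger-definable map $a\mapsto(e_1,\dots,e_l)$. The height of $Z_a[0,n)$ is then Presburger-definable from $a$ and $n$. The factors between two Presburger-definable positions again form a semilinear family.

Parikh's theorem~\cite{parikh} states that the vectors of letter counts of a context-free language form an effectively Presburger-definable set. Applied to the inverse image of a context-free language $L$ under $i\mapsto w_i$, intersected with $1^*2^*\cdots l^*$, it gives the following.

\begin{lemma}\label{parikh}
If $(Z_a)$ is semilinear and $L$ is context-free, then $\{a:Z_a\in L\}$ is effectively ultimately periodic.
\end{lemma}

A \emph{Mealy machine} is a deterministic finite automaton that writes one letter for each letter read. A \emph{B\"uchi transducer} is a nondeterministic B\"uchi automaton whose transitions read and write finite words. The infinite words that it writes on inputs from an $\omega$-regular language form an effectively $\omega$-regular language.

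\subsection{Continued fractions and rotations}
Let $p_k/q_k$ be the convergents of an irrational $\theta=[0;a_1,a_2,\dots]<\frac12$, and let $\delta_k=|q_k\theta-p_k|$. We use the following standard facts~\cite{khinchin}. The sign of $q_k\theta-p_k$ is $(-1)^k$, consecutive denominators are coprime, and
\begin{gather*}
q_{k+1}=a_{k+1}q_k+q_{k-1},\qquad \delta_{k-1}=a_{k+1}\delta_k+\delta_{k+1},\\
q_{k+1}<1/\delta_k<q_{k+1}+q_k,\qquad \|n\theta\|\ge\delta_k\ \text{ for }0<|n|<q_{k+1}.
\end{gather*}
In particular $q_{k+2}\ge2q_k$ and $\delta_{k+2}\le\delta_k/2$.

\begin{theorem}[Denjoy--Koksma inequality, see~\cite{herman}]\label{dk}
If $f\colon\R/\Z\to\R$ has total variation $V$, then $\bigl|\sum_{0\le r<q_k}f(x+r\theta)-q_k\int f\bigr|\le V$ for all $x$ and $k$.
\end{theorem}

The Sturmian word $w_\theta(n)=\fl{(n+2)\theta}-\fl{(n+1)\theta}$ is the limit of the words $s_0=0$, $s_1=0^{a_1-1}1$, $s_{k+1}=s_k^{a_{k+1}}s_{k-1}$, and $|s_k|=q_k$ \cite[Chapter~2]{lothaire}.

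\begin{lemma}\label{mealy}
Let $g$ be a step function from $\R/\Z$ to a finite alphabet, with breakpoints in $\Q+\Q\theta$, and let $m\ge1$. There are $N,J\ge1$ and a Mealy machine $\tau$ such that $\tau(w_\theta)$ has the letter
\[
\bigl(g(n\theta),\ (n+1)\bmod m,\ \fl{(n+1)\theta}\bmod m\bigr)
\]
at position $Nn+J$ for each $n\ge0$, and a padding letter elsewhere. They can be computed if $\theta$ is computable. The same machine works for all irrational $\theta'$ close enough to $\theta$, with each breakpoint $r+r'\theta$ moved to $r+r'\theta'$.
\end{lemma}
\begin{proof}
Write the breakpoints as $\beta=(u\theta+u')/N\in[0,1)$ with $u,u'\in\Z$, and let $J$ exceed $N$ and all $|u|$. The side of $\beta$ on which $\{n\theta\}$ lies is given by $\fl{n\theta}-\fl{n\theta-\beta}\in\{0,1\}$, and
\[
\fl{n\theta-\beta}=\bigl\lfloor(\fl{(Nn-u)\theta}-u')/N\bigr\rfloor .
\]
So the required letter is determined by $n\bmod m$ and the residues of $\fl{(Nn+i)\theta}$ modulo $2Nm$ for $|i|\le J$. The only exception is $\{n\theta\}=\beta$, which forces $Nn=u$. The first $t$ letters of $w_\theta$ contain $\fl{(t+1)\theta}$ ones, so a finite machine can maintain these residues. The finitely many values with $Nn+i\le0$ and the exceptional letters are built in. They are unaffected by a small change of $\theta$.\qed
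\end{proof}

Suppose the letters of $g$ have heights. Let the output letters inherit them, and give the padding letter height $0$. If the height of $g(x)$ has mean zero and variation $V$, then by Theorem~\ref{dk} the height $H(n)$ of $\tau(w_\theta)[0,n)$ satisfies
\begin{equation}\label{adm}
|H(n+Nq_k)-H(n)|\le C\qquad(n\ge0,\ k\ge1)
\end{equation}
with $C=V+J$.

\section{Proofs of the upper bounds}\label{decidability}
The outputs of $\tau$ on the words $s_k$ may have unbounded defect, so a finite automaton cannot store their classes. We therefore cut the output at points where the height is locally least. Inequality~\eqref{adm} bounds the defect of the resulting pieces.

Fix a Mealy machine $\tau$, a VPA over its output alphabet, integers $N,C$, and a value of $a_1$. Call $\theta$ \emph{admissible} if it has this first partial quotient and satisfies~\eqref{adm}. Write $\gamma=\tau(w_\theta)$.

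\begin{lemma}\label{renorm}
One can compute a finite set $\Xi$, a subset $\Xi_1$ with a word $Z(\xi)$ for each $\xi\in\Xi_1$, and, for all $\xi,\xi'\in\Xi$, an ultimately periodic set $\Pi(\xi,\xi')$ and a semilinear family $(Z_a(\xi,\xi'))_a$, such that the following hold for every admissible $\theta$.
\begin{enumerate}
\item Exactly one sequence $(\xi_k)_{k\ge1}$ has $\xi_1\in\Xi_1$ and $a_{k+1}\in\Pi(\xi_k,\xi_{k+1})$ for all $k$.
\item There are positions $t_1\le t_2\le\cdots$ with
\[
\gamma[0,t_1)=Z(\xi_1),\qquad \gamma[t_k,t_{k+1})\equiv Z_{a_{k+1}}(\xi_k,\xi_{k+1}).
\]
\item These satisfy $q_k\le t_k\le3Nq_k$, and $H(t_k)\le H(n)+3C$ for all $n\le3Nq_k$. In particular, the stack holds at most $3C$ symbols at time $t_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Cuts.} Let $\rho_a$ be the substitution $X\mapsto X^aY$, $Y\mapsto X$, and put $x_k=\lim_l\rho_{a_{k+1}}\cdots\rho_{a_l}(X)$. Then $x_k=\rho_{a_{k+1}}(x_{k+1})$ starts with $X$ and avoids $YY$. Replacing $X$ by $s_k$ and $Y$ by $s_{k-1}$ turns $x_k$ into $w_\theta$. Let $b_k(i)$ be the position of $w_\theta$ at which the image of $x_k(i)$ starts.

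\emph{Window} $i$ of level $k$ is the interval $[b_k(i),b_k(i+2N)]$. Its length lies between $Nq_k$ and $2Nq_k$. Its \emph{cut} $c_k(i)$ is the leftmost point at which $H$ is least on the window. A leftmost minimum cannot move left when both ends of an interval move right. Hence $c_k(i)$ is non-decreasing in $i$, and $t_k:=c_k(1)$ is non-decreasing in $k$.

Any $n\ge0$ within distance $3Nq_k$ of window $i$ can be moved into it by at most three steps of length $Nq_k$. For such $n$, inequality~\eqref{adm} gives $H(c_k(i))\le H(n)+3C$. This proves item~3. It also shows that each \emph{piece} $\gamma[c_k(i),c_k(i+1))$ has defect at most $6C$.

\emph{Tables.} The \emph{name} of this piece consists of the state of $\tau$ at position $b_k(i)$ and the word $x_k[i,i+2N+1)$. At a given level the name determines the piece. A \emph{table} consists of two maps on the states of $\tau$ and an assignment of a class of defect at most $6C$ to every possible name. It is \emph{correct at level $k$} if the maps are those induced by $s_k$ and $s_{k-1}$, and every name that occurs at level $k$ is assigned the class of its piece. There are finitely many tables. One that is correct at level $1$ can be computed from $a_1$.

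Given a table correct at level $k$, and $a=a_{k+1}$, we construct one correct at level $k+1$. The two maps are updated using $s_{k+1}=s_k^as_{k-1}$. Now let $(e,y)$ be a name at level $k+1$. Starting from state $e$, the two maps give the state of $\tau$ before each letter of $\rho_a(y)$. Sliding over $\rho_a(y)$, we can thus list the names of the level-$k$ pieces between the cuts of consecutive windows inside it. Replace each name by a fixed representative of its class and concatenate. The boundaries of these representatives correspond to the level-$k$ cuts, and have the same relative heights.

A window of level $k+1$ is a union of windows of level $k$, so its cut is the first lowest of their cuts. We can therefore select the two boundaries corresponding to the cuts of the two windows in $y$. If $(e,y)$ occurs at level $k+1$, the factor between these boundaries is equivalent to its piece. We store the class of this factor. If its defect exceeds $6C$, the name does not occur, and we store the class of the empty word.

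Let $y_k=x_k[0,2N+1)$. Apply the same construction with $e$ the initial state and $y=y_{k+1}$. The factor from the boundary for $c_k(1)$ to the boundary for $c_{k+1}(1)$ is equivalent to $\gamma[t_k,t_{k+1})$. We take it as $Z_a$.

\emph{Dependence on $a$.} The states along a run $X^a$ are ultimately periodic. So, for a suitable $d$ and each sufficiently large $a_0$, the list of names for $a=a_0+dt$ has the form $u_0v_1^tu_1\cdots v_l^tu_l$. The concatenated words thus form a semilinear family. The selected boundaries are defined by comparing heights, so they are Presburger-definable from $a$. All the factors above therefore form semilinear families. By Lemma~\ref{parikh}, the new table is an effectively ultimately periodic function of $a$.

Let $\Xi$ consist of the pairs of a table and a word $y\in X\{X,Y\}^{2N}$. Let $\Xi_1$ consist of those with the level-$1$ table. The word $y_1$ determines $\gamma[0,t_1)$, which defines $Z(\xi_1)$. Put $a\in\Pi(\xi,\xi')$ if the table of $\xi'$ is the update by $a$ of the table of $\xi$, and their words satisfy that $y$ is a prefix of $\rho_a(y')$. In an infinite sequence as in item~1, the $k$-th word is a prefix of $\rho_{a_{k+1}}\cdots\rho_{a_l}(X)$ for large $l$, so it equals $y_k$. Conversely, the words $y_k$ meet the prefix condition. Items~1 and~2 follow.\qed
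\end{proof}

\begin{proof}[of Theorem~\ref{upper}]
With sector targets, $\alpha(n)=g(n\theta)$ for a step function $g$ as in Lemma~\ref{mealy}. Let $\mathcal A$ be the given VPA. The mean height of $g$ is an explicit element of $\Q+\Q\theta$, so we can test whether it is zero.

Suppose it is nonzero. Theorem~\ref{dk}, with $q_k$ large, yields a computable $L$ such that no factor of $\alpha$ longer than $L$ has height zero. A finite automaton can then simulate $\mathcal A$ on $\alpha$ by remembering only the top $L$ stack symbols. It is a VPA in which all letters have height $0$. We may therefore assume that the mean is zero.

Take $\tau$ from Lemma~\ref{mealy} with $m=1$, let $\mathcal A$ ignore the padding, and apply Lemma~\ref{renorm}. We build a B\"uchi automaton that reads $\kappa(\theta)$ one partial quotient at a time. It guesses $\xi_k$ and the configuration of $\mathcal A$ at time $t_k$, which ranges over a finite set by item~3. The first configuration is checked against $Z(\xi_1)$. On reading $a=a_{k+1}$, it checks that $a\in\Pi(\xi_k,\xi_{k+1})$ and that $Z_a(\xi_k,\xi_{k+1})$ leads from one configuration to the next. It signals acceptance if this can be done by a run entering an accepting state.

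By Lemma~\ref{parikh} these conditions on $a$ are ultimately periodic, so they can be checked on $0^{a-1}1$. Since $t_k\to\infty$, the automaton accepts $\kappa(\theta)$ exactly when $\mathcal A$ accepts $\alpha$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{low}]
It suffices to compute words $u,v$ with $\alpha=uv^\omega$, since emptiness of B\"uchi pushdown automata is decidable. Eigenvalues of modulus one of a stochastic matrix are roots of unity. So a rotating eigenvalue has modulus less than one, and together with its conjugate it forces dynamical dimension at least $2$.

If there is no rotating eigenvalue, choose $c$ such that all eigenvalues of $M^c|_U$ are non-negative reals. Let $P$ be a polynomial used to define a target, and let $0\le r<c$. For $n\ge\dim U$, the value $P(M^{cn+r}\mu)$ is a sum $\sum_iP_i(n)\nu_i^n$ with polynomials $P_i$ and distinct positive algebraic $\nu_i$. Its sign is constant beyond a computable index. This gives $u$ and $v$.

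Now assume (b) and let $\lambda$ be rotating. Distributions lie in a hyperplane that misses the origin, so those in a target form a set of intrinsic dimension at most $1$. The image under $\zeta$ of the part in $U$ lies in the zero set of a nonzero real polynomial $P$ on $\mathbb C=\R^2$. Suppose the target is visited infinitely often. By the Skolem--Mahler--Lech theorem, a linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression, and this applies to $P(\lambda^n)$. Along that progression $\lambda^n\to0$ and the directions of $\lambda^n$ are dense. So the lowest nonzero homogeneous part of $P$ vanishes on the unit circle, which is impossible.

Hence there are finitely many visits. We find a bound on them by testing ``no target is visited after step $n$'' for $n=0,1,\dots$ with the main decidability result of~\cite{source}.\qed
\end{proof}

\section{Proof of the hardness result}\label{hardness}
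We label each shortfall with two residues that a finite automaton can compute. The main work is to show that the sequence of labels determines $\theta$. Lemma~\ref{renorm} will then show that this sequence is the image of $\kappa(\theta)$ under a finite transducer. Together, these facts let us transfer any $\omega$-regular question from $\kappa(\theta)$ to the labels.

\subsection{The targets}
By density, there are integers $j\ge1$ and $j'$ with
\begin{equation}\label{range}
(1-\theta)/4<j\theta-j'<(1-\theta)/2 .
\end{equation}
Fix them. Until Sec.~\ref{reduction}, $\theta$ ranges over the set $I$ of \emph{all} irrationals in $(0,\frac12)$ satisfying~\eqref{range}. Constants, including those in $O(1)$, may depend on $j$ but not on $\theta$ or on the index $k\ge1$. Put
\[
\beta_1=\tfrac\theta4,\qquad\beta_2=\tfrac14,\qquad\beta_3=j\theta-j'+\tfrac\theta4,\qquad\beta_4=j\theta-j'+\tfrac\theta2 .
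\]
Then $0<\beta_1<\beta_2<\beta_3<\beta_4<\frac12$ and $\sum_i(-1)^i\beta_i=\frac14$. Let $f(x)=1$ if $\|x\|\in(\beta_1,\beta_2)\cup(\beta_3,\beta_4)$, and $f(x)=-1$ otherwise. The function $f$ is even, has mean zero, and has variation $16$. No integer multiple of $\theta$ is congruent to a breakpoint $\pm\beta_i$. Away from the breakpoints,
\begin{equation}\label{floors}
f(x)=-1+2\sum_{i=1}^4(-1)^i\bigl(\fl{x+\beta_i}-\fl{x-\beta_i}\bigr).
\end{equation}

The target $T_1$, which drives the reservoir, is given by $E=\{x\in[0,1):f(x)=1\}$. The target $T_2$ is given by $E=[1-\theta,1)$. It is visited $\fl{n\theta}$ times before step $n$.

Define
\[
S(n)=\sum_{0\le r<n}f(r\theta),\qquad D(T)=-\min_{0\le n\le T}S(n).
\]
The \emph{record time} $n_i$ is the least $n\ge0$ with $S(n)=-i$. Lemma~\ref{growth} will show that it exists for every $i\ge0$. The shortfalls are the steps $n_i-1$ for $i\ge1$. The \emph{record word modulo $m$} is
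\[
\mathcal R_m(\theta)=\bigl(n_i\bmod m,\ \fl{n_i\theta}\bmod m\bigr)_{i\ge1}.
\]
Theorem~\ref{dk} gives $|S(n+q_k)-S(n)|\le16$. Consequently
\begin{equation}\label{slow}
D(T+q_k)\le D(T)+16\ \text{ if }T\ge q_k,\qquad n_{i+17}>n_i+q_k\ \text{ if }n_i\ge q_k .
\end{equation}

\subsection{Record times}
The target was chosen so that every large partial quotient causes a long descent of $S$. Put
\[
\sigma_k=\sin(\pi q_k/2)-2\sin(\pi p_k/2).
\]
Since $p_k$ and $q_k$ are not both even, $|\sigma_k|\in\{1,2,3\}$. Let $J_k=[0,\frac1{4\delta_k}]$ if $\sigma_k<0$, and $J_k=[\frac1{2\delta_k},\frac3{4\delta_k}]$ if $\sigma_k>0$. We use primes for the objects attached to a second angle $\theta'\in I$.

\begin{lemma}\label{wave}
\begin{enumerate}
\item If $\theta$ and $\theta'$ share their first $k$ partial quotients, then $D(q_k)=D'(q_k)+O(1)$.
\item For $q_k\le T\le1/\delta_k$,
\[
D(T)=D(q_k)+\frac{|\sigma_k|}{q_k}\,\operatorname{length}([0,T]\cap J_k)+O(1).
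\]
In particular, $D(q_{k+1})=D(q_k)+|\sigma_k|a_{k+1}/4+O(1)$.
\item There is a constant $C_0$ such that, whenever $D(q_k)+C_0\le i\le D(q_{k+1})-C_0$,
\[
n_{i+|\sigma_k|}=n_i+q_k,\qquad\fl{n_{i+|\sigma_k|}\theta}=\fl{n_i\theta}+p_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $k$. Since $rp$ runs through the residues modulo $q$, Hermite's identity $\sum_{r<q}\fl{y+r/q}=\fl{qy}$ gives
\begin{equation}\label{hermite}
\sum_{0\le r<q}\bigl(\fl{y+rp/q+b}-\fl{y+rp/q-b}\bigr)=\fl{qy+qb}-\fl{qy-qb}.
\end{equation}
Let $x=n\theta$ and expand $\sum_{r<q}f(x+r\theta)$ by~\eqref{floors}. Keeping $x$ fixed, replace $\theta$ by $p/q$ in $r\theta$ and in each $\beta_i$. Call the new breakpoints $\hat\beta_i$. The numbers $4q\hat\beta_i$ are integers, congruent modulo $4$ to $p,q,p,2p$ respectively.

The argument of each floor moves by at most $\eta=(j+2)\delta$. Apply~\eqref{hermite} with $b=\eta$ and $y=x\pm\hat\beta_i$. It shows that the absolute changes in the floors sum to $O(1)$, and that they all vanish if $qx$ is more than $q\eta$ away from $\frac14\Z$. For $x=0$ the new terms depend only on $p/q$, which proves item~1.

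For $u\in\Z$ and $y\notin\frac14\Z$, checking the four residues of $u$ gives
\[
\fl{y+u/4}-\fl{y-u/4}=\tfrac u2+\tfrac12\sin(\pi u/2)\operatorname{sgn}\cos2\pi y .
\]
By this formula, \eqref{hermite} and $\sum_i(-1)^i\hat\beta_i=\frac14$, the new sum equals $\sigma\operatorname{sgn}\cos2\pi qx$ for $qx\notin\frac14\Z$. As $qx\equiv\pm n\delta\pmod1$, we obtain
\begin{equation}\label{step}
S(n+q)-S(n)=\sigma\operatorname{sgn}\cos2\pi n\delta\qquad\text{if }\operatorname{dist}(n\delta,\tfrac14\Z)>(j+2)q\delta .
\end{equation}
In a progression of step $q$ within $[0,1/\delta]$, only $O(1)$ terms violate the condition in~\eqref{step}, and their increments are at most $16$ in absolute value. Summing gives
\[
S(n)=S(n\bmod q)+\frac{\sigma}{q\delta}W(n\delta)+O(1)\qquad(0\le n\le1/\delta),
\]
where $W(t)=\int_0^t\operatorname{sgn}\cos2\pi s\,ds$. Every point of $[0,T]$ is within $q$ of an integer of $[0,T]$ with any prescribed residue modulo $q$. So the two terms can be minimised separately at a cost of $O(1)$. Also, $\max_{0\le t\le T\delta}(-\sigma W(t))=|\sigma|\delta\operatorname{length}([0,T]\cap J_k)$. This proves the formula in item~2. The case $T=q_{k+1}$ uses $1/\delta-q_{k+1}<q$ and $1/(q\delta)=a_{k+1}+O(1)$.

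For item~3, take $C_0$ large. Item~2 with $T=n_i$ then places $n_i$ in $J_k$, more than $(j+3)q$ from its ends. By~\eqref{step}, $S(n+q)=S(n)-|\sigma|$ for $n_i-q\le n\le n_i$. Hence $S$ first reaches $-i-|\sigma|$ at time $n_i+q$. Moreover $q\|n_i\theta\|\ge\|n_i\delta\|>q\delta$. So adding $q\theta=p\pm\delta$ to $n_i\theta$ increases its floor by exactly $p$.\qed
\end{proof}

When the partial quotients are small, the error terms above hide the descent. For this case we use the classical observation that a sum of an odd number of signs is nonzero, as in~\cite{ck}.

\begin{lemma}\label{growth}
For every $R$ there is $K$ such that $D(q_{k+K})\ge D(q_k)+R$ for all $\theta\in I$ and all $k$.
\end{lemma}
\begin{proof}
Let $q$ be a convergent denominator and $0\le n\le q$. Evenness of $f$ and Theorem~\ref{dk} at $x=-n\theta$ give $|S(n)+S(q-n)|\le18$. Thus
\begin{equation}\label{sym}
\Bigl|\max_{0\le n\le q}S(n)-D(q)\Bigr|\le18 .
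\end{equation}

For $0\le r<q_l$ we have $4(r\theta\pm\beta_i)\equiv u\theta\pmod1$ for an integer $u$ with $|u|\le(4j+6)q_l$. Here $u\neq0$, except when $r=0$ and $\beta_i=\frac14$. So for some constant $c$, all these points $r\theta$ are at least $\delta_{l+c}/4$ away from the breakpoints. Put $c'=c+10$. If $n$ is a sum of distinct $q_h$ with $h\ge l+c'$, then $\|n\theta\|\le4\delta_{l+c'}<\delta_{l+c}/4$. Therefore
\begin{equation}\label{add}
S(n+r)=S(n)+S(r)\qquad(0\le r\le q_l).
\end{equation}

Let $R'=R+36$. Choose $k=l_0<l_1<\dots<l_{2R'}$ with consecutive differences $c'$ or $c'+1$ and with $q_{l_1},\dots,q_{l_{2R'}}$ odd. The values of $S$ at these denominators are odd, so $R'$ of them have the same sign. Let $n$ be the sum of the corresponding denominators. Repeated use of~\eqref{add} gives $|S(n)|\ge R'$, and $S(n+r)=S(n)+S(r)$ for $0\le r\le q_k$.

With $K=2R'(c'+1)+2$ we have $n+q_k\le q_{k+K}$. So in passing from $[0,q_k]$ to $[0,q_{k+K}]$, either the minimum of $S$ falls by at least $R'$ or its maximum rises by at least $R'$. In the second case apply~\eqref{sym} twice.\qed
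\end{proof}

\begin{lemma}\label{gaps}
There is a constant $C_1$ with the following property. For every $R$ there is $B$ such that, for all $\theta\in I$ and all $k$, at most $C_1$ indices $i<D(q_k)+R$ have $n_{i+1}-n_i>Bq_k$.
\end{lemma}
\begin{proof}
Let the integer $c\ge1$ bound the error in the formula of Lemma~\ref{wave}(2). Take $K$ from Lemma~\ref{growth}, and put $A=4(R+c+1)$ and $B=(R+c)A^K$. If $a_{l+1}<A$ for all $k\le l<k+K$, then all the record times concerned are at most $q_{k+K}\le A^Kq_k$.

Otherwise let $l\ge k$ be least with $a_{l+1}\ge A$, so that $q_l\le A^Kq_k$. Let $T=\max(q_l,\min J_l)$. The interval $[T,T+(R+c)q_l]$ lies in $J_l$, so Lemma~\ref{wave}(2) gives
\[
D(T)\le D(q_l)+c,\qquad D(T+(R+c)q_l)\ge D(q_l)+R .
\]
All but $c$ of the record times concerned therefore lie in $[0,q_l]$ or in $[T,T+(R+c)q_l]$. Both intervals have length at most $Bq_k$, so $C_1=c+1$ suffices.\qed
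\end{proof}

\begin{lemma}\label{clusters}
For each $k$, the points $n_i\theta\bmod1$ with $n_i\ge q_k$ lie in at most $136$ arcs, each of length at most $3/q_k$.
\end{lemma}
\begin{proof}
Let $q=q_k$. These points belong to
\[
F=\Bigl\{x:\ \sum_{r=1}^sf(x-r\theta)<0\text{ for all }1\le s\le q\Bigr\}.
\]
For any $x$, at most $17$ of the points $x+r\theta$ with $1\le r\le q$ lie in $F$. To see this, take $G\colon\Z\to\Z$ with $G(r+1)-G(r)=f(x+r\theta)$, and let $r_1<\dots<r_t$ be the indices in question. By the definition of $F$ we have $G(r_1)>\dots>G(r_t)$ and $G(r_t-q)\ge G(r_1)$. Hence $t-1\le G(r_t-q)-G(r_t)\le16$ by Theorem~\ref{dk}.

The points $\beta+r\theta$, with $\beta$ one of the eight breakpoints and $1\le r\le q$, divide the circle into open arcs on which membership in $F$ is constant. No multiple of $\theta$ is a division point. Each arc has length at most $3/q$, because $|r\theta-rp_k/q|<1/q$. Take $x$ just to the right of $\beta$ in the previous paragraph. It follows that at most $17$ arcs in $F$ have a left endpoint of the form $\beta+r\theta$. There are thus at most $8\cdot17$ arcs in $F$.\qed
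\end{proof}

\subsection{The record word determines the angle}
We compare two angles through an integer linear form in $n_i$ and $\fl{n_i\theta}$. Its values for the two angles will drift apart, and slowly enough for this to be visible modulo $m$.

\begin{lemma}\label{compare}
For every integer $\Lambda\ge1$ there are $R(\Lambda)$ and $m(\Lambda)$ with the following property. Let $\theta,\theta'\in I$, let $p$ and $q\ge1$ be integers, and put $\varepsilon=q\theta-p$ and $\varepsilon'=q\theta'-p$. Let $P\le Q$ be convergent denominators of $\theta$, and $P'\le Q'$ of $\theta'$. Suppose that
\begin{itemize}
\item[(i)] $P,P'\ge q/2$ and $|D(P)-D'(P')|\le\Lambda$;
\item[(ii)] $Q|\varepsilon|$ and $Q'|\varepsilon'|$ lie in $[1/\Lambda,\Lambda]$;
\item[(iii)] $\varepsilon\varepsilon'<0$ or $|D(Q)-D'(Q')|\ge R(\Lambda)$.
\end{itemize}
Then $\mathcal R_m(\theta)\ne\mathcal R_m(\theta')$ for every $m\ge m(\Lambda)$.
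\end{lemma}
\begin{proof}
By symmetry assume $D(Q)\le D'(Q')$. Suppose the record words agree. Write $R=R(\Lambda)$, to be chosen below, and consider the indices
\begin{equation}\label{indices}
D(Q)+\Lambda<i\le D(Q)+R .
\end{equation}
For these, $n_i>Q\ge P$, and $n_i'>P'$ by (i). Put $z_i=n_i\varepsilon-n'_i\varepsilon'$. The integer
\[
q\fl{n_i\theta}-pn_i=n_i\varepsilon-q\{n_i\theta\}
\]
is congruent modulo $m$ to its primed counterpart. Hence
\[
z_i\in q\{n_i\theta\}-q\{n'_i\theta'\}+m\Z .
\]
Apply Lemma~\ref{clusters} at $P$ and at $P'$. Since $P,P'\ge q/2$, the $z_i$ lie, modulo $m$, in at most $C_2$ intervals of length $1$, where $C_2$ is an absolute constant. We shall contradict this by finding $C_2+1$ of the $z_i$ whose pairwise distances lie in $[2,m-2]$.

Let $d=17\Lambda(\Lambda+2)$. If $h$ and $i$ satisfy~\eqref{indices} and $h\ge i+d$, then $(n_h-n_i)|\varepsilon|\ge\Lambda+2$ by~\eqref{slow} and (ii). If $\varepsilon\varepsilon'<0$, the primed terms only increase $|z_h-z_i|$. Otherwise (iii) gives $n'_h\le Q'$, so they contribute at most $\Lambda$. In both cases $|z_h-z_i|\ge2$.

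Choose $R=\Lambda+(2C_1+1)(dC_2+1)$ and take $B$ from Lemma~\ref{gaps}. That lemma, applied at $Q$ and at $Q'$, shows that $|z_{i+1}-z_i|\le2B\Lambda$ for all but $2C_1$ consecutive pairs in~\eqref{indices}. So some $dC_2+1$ consecutive indices contain no exceptional pair. Select every $d$-th of them. This gives $C_2+1$ values with pairwise distances in $[2,2B\Lambda R]$. It suffices to take $m(\Lambda)=2B\Lambda R+2$.\qed
\end{proof}

\begin{proposition}\label{inj}
There is $m$ such that $\mathcal R_m$ is injective on each set of angles in $I$ with a common first partial quotient.
\end{proposition}
\begin{proof}
Let $\theta\ne\theta'$ share exactly their first $k\ge1$ partial quotients, with $a=a_{k+1}<a'=a'_{k+1}$. They have the same $\sigma_k$, so Lemma~\ref{wave} gives
\begin{equation}\label{diff}
D'(q'_{k+1})-D(q_{k+1})=|\sigma_k|(a'-a)/4+O(1).
\end{equation}

First take $(p,q)=(p_k,q_k)$, $P=P'=q_k$, $Q=q_{k+1}$ and $Q'=q'_{k+1}$. By Lemma~\ref{wave}(1) and $\frac12<q_{k+1}\delta_k<1$, conditions (i) and (ii) of Lemma~\ref{compare} hold with a constant $\Lambda_1$. By~\eqref{diff}, there is a constant $A_0$ such that (iii) holds whenever $a'-a\ge A_0$.

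It remains to treat $a'-a<A_0$. Take
\[
(p,q)=(p_{k+1}+p_k,\ q_{k+1}+q_k),\qquad P=q_{k+1},\qquad P'=q'_{k+1}.
\]
Then $P,P'\ge q/2$, and~\eqref{diff} bounds $|D(P)-D'(P')|$ in terms of $A_0$. Further,
\[
\varepsilon=(-1)^k(\delta_k-\delta_{k+1}),\qquad
\varepsilon'=(-1)^{k+1}\bigl(\delta'_{k+1}+(a'-a-1)\delta'_k\bigr),
\]
so $\varepsilon\varepsilon'<0$. We choose $Q$ and $Q'$ as follows.
\begin{itemize}
\item If $a_{k+2}=1$, then $|\varepsilon|=\delta_{k+2}$ and we take $Q=q_{k+3}$. Otherwise $\delta_k/2<|\varepsilon|<\delta_k$ and we take $Q=q_{k+1}$. In both cases $\frac14<Q|\varepsilon|<1$.
\item If $a'=a+1$, take $Q'=q'_{k+2}$. Otherwise take $Q'=q'_{k+1}$. In both cases $\frac12<Q'|\varepsilon'|<A_0$.
\end{itemize}
Thus (i)--(iii) hold with a constant $\Lambda_2$. Any $m\ge\max(m(\Lambda_1),m(\Lambda_2))$ works.\qed
\end{proof}

\subsection{The reduction}\label{reduction}
Fix $m$ as in Proposition~\ref{inj}. Apply Lemma~\ref{mealy} to $f$ at the angle of the given chain, treating the value $1$ as a call and $-1$ as a return. Let $\Theta$ be the set of irrationals that share a long initial block of partial quotients with this angle. If the block is long enough, then $\Theta\subseteq I$ and one machine $\tau$ serves all of $\Theta$. Every $\theta\in\Theta$ is then admissible with the same $N$ and $C$. The word $\mathcal R_m(\theta)$ lists the residues carried by the unmatched returns of $\gamma=\tau(w_\theta)$.

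\begin{lemma}\label{rational}
There is a B\"uchi transducer whose unique output on $\kappa(\theta)$ is $\mathcal R_m(\theta)$, for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{renorm} with a one-state VPA. Let $h_k\le3C$ be the stack height at $t_k$, and let $o_k$ be the part of $\mathcal R_m(\theta)$ produced by $\gamma[t_k,t_{k+1})$. It comes from the unmatched returns of this factor other than the first $h_k$. Equivalent words have the same unmatched letters. So $o_k$ and $h_{k+1}$ can be read off from $h_k$ and $Z_{a_{k+1}}(\xi_k,\xi_{k+1})$.

By Lemma~\ref{renorm}(3) and~\eqref{slow}, the number of unmatched returns before $t_k$ is $D(3q_k)+O(1)=D(q_k)+O(1)$. By Lemma~\ref{wave}(3), $o_k$ therefore has period $|\sigma_k|m\le3m$, apart from a prefix and a suffix of bounded length. Hence $o_k\in uv^*u'$ for a triple $(u,v,u')$, with $v$ nonempty, from a finite set independent of $\theta$ and $k$.

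Fix such a triple, together with $\xi,\xi'\in\Xi$ and heights $h,h'\le3C$. Consider the pairs $(a,t)$ such that $a\in\Pi(\xi,\xi')$ and the word $Z_a(\xi,\xi')$, read from stack height $h$, produces $uv^tu'$ and ends at height $h'$. This set is Presburger-definable. Indeed, producing some word of $uv^*u'$ and ending at height $h'$ is a context-free condition, to which Lemma~\ref{parikh} applies. The length of the output, and hence $t$, is determined by the least height of a prefix.

The set is thus a finite union of linear sets $\{(a^{(0)},t^{(0)})+\sum_ie_i(a^{(i)},t^{(i)}):e_i\in\mathbb N\}$. A finite transducer with one loop per generator can read $0^{a-1}1$ and write $uv^tu'$ for exactly these pairs. Join these transducers at junction states $(\xi,h)$, and make the junctions accepting. An initial part reads $a_1$, guesses $\xi_1\in\Xi_1$ and handles $Z(\xi_1)$. By Lemma~\ref{renorm}, an accepting run on $\kappa(\theta)$ exists, and every accepting run writes $\mathcal R_m(\theta)$.\qed
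\end{proof}

\begin{proof}[of Theorem~\ref{hard}]
The modulus $m$, the set $\Theta$ and the transducer depend only on the fixed angle $\theta$. The set $\kappa(\Theta)$ is $\omega$-regular, as it is a fixed prefix followed by $(0^*1)^\omega$. Given an $\omega$-regular language $\mathcal K$, compute the image $\mathcal L$ of $\mathcal K\cap\kappa(\Theta)$ under the transducer. Then $\mathcal L$ is $\omega$-regular, and by Proposition~\ref{inj},
\[
\kappa(\theta)\in\mathcal K\iff\mathcal R_m(\theta)\in\mathcal L .
\]
The right-hand side is a reservoir property. A finite automaton counts the steps and the visits to $T_2$ modulo $m$. After each shortfall of $T_1$, it passes the two residues to an automaton for $\mathcal L$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
(a) By Theorem~\ref{hard}, $\CF(\theta)$ is decidable, and the recurrence of a block is an $\omega$-regular property of $\kappa(\theta)$. The Lagrange constant equals $\liminf_kq_k\delta_k$, where
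\[
1/(q_k\delta_k)=[a_{k+1};a_{k+2},\dots]+[0;a_k,\dots,a_1].
\]
For any desired precision we can compute $A$ such that the values $\min(a_i,A)$ with $|i-k|\le A$ determine $q_k\delta_k$ to that precision. It suffices to decide which of these finitely many patterns occur infinitely often.

(b) By Theorem~\ref{upper} it suffices to decide $\CF(\theta)$, which we do by a known argument (see~\cite{monadic}). The word $\kappa(\theta)$ is computable and contains every binary word infinitely often. In a deterministic Muller automaton, a single word leads from every state into a bottom strongly connected component and through all its states. So we simulate the run until it enters such a component. That component is the set of states visited infinitely often.\qed
\end{proof}

\section{Discussion}\label{discussion}
For $\omega$-regular properties, decidability in~\cite{source} extends to dynamical dimension $3$ and linear dimension $4$. With one counter, it extends to dimensions $1$ and $2$ respectively. Going any further requires deciding $\CF(\theta)$ for the angles of three-state chains.

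Counting also reveals a benefit of stochasticity that the dimension reduction of~\cite{source} does not capture. Our reduction uses only the sequence $n\theta\bmod1$. It therefore applies to the planar rotation by $(3+4i)/5$, with unions of arcs of the unit circle as targets. For general linear systems, targets of intrinsic dimension $1$ are thus already as hard as a continued fraction. For Markov chains they are decidable by Theorem~\ref{low}, because every irrational rotation comes with a contraction.

Two questions remain open here. The first is whether a single half-plane target suffices for Theorem~\ref{hard}. For the half-circle $\|x\|<\frac14$, the slope corresponding to $\sigma_k$ is $\sin(\pi q_k/2)$. It vanishes when $q_k$ is even, and our proof then has no descent with which to measure $a_{k+1}$. The second concerns targets whose bounding directions lie outside $\Q+\Q\theta$. Theorem~\ref{upper} does not cover them, and we expect their analysis to require the Ostrowski expansions of those directions as well as the continued fraction of $\theta$.

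\end{document}
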